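# Evolutionary Algorithms and the Intersection of Randomly Labelled Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the intersection of $p$ arbitrary loopless matroids on $m$ elements, each labelled by its own independent, uniformly random permutation. For worst-case labellings, the best efficiently achievable approximation ratio is of order $1/p$. For random labellings we prove guarantees that do not depend on $p$. With high probability, every maximal common independent set has an $\Omega(1/\log m)$ fraction of the maximum cardinality, and this bound is tight. Hence RLS and the (1+1) EA reach this ratio in expected polynomial time. After a polynomial preprocessing step, both reach a constant fraction of the optimum in expectation. Uniformly dense matroids need no preprocessing. For weights fixed independently of the labelling, an efficient algorithm obtains an $\Omega(1/\log\log m)$ fraction of the optimum in expectation.

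**Key words** evolutionary algorithms, matroid intersection, semi-random instances, principal partition, local optima

## 1 Introduction

*Motivation.* Reichel and Skutella [11] used matroids to look for a general explanation of the success of evolutionary algorithms. Their broadest result states that the (1+1) EA finds a $\frac1p$-approximation for the intersection of $p$ matroids. Every independence system is such an intersection, but $p$ may be huge, and then the guarantee says little. We ask whether this loss comes from the number and structure of the constraints, or from the way they are aligned with each other. We show that it requires adversarial alignment. Table 1 lists the results.

| labelling | matroids | weights | algorithm | ratio |
|---|---|---|---|---|
| worst case | any | any | (1+1) EA [11] | $1/p$ |
| worst case | any | any | best possible [4] | $(4+o(1))/p$ |
| random | loopless | unit | RLS, (1+1) EA | $\Omega(1/\log m)$ |
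| random | uniformly dense | unit | RLS, (1+1) EA | $\Omega(1)$ |
| random | loopless | unit | preprocessing, then RLS or (1+1) EA | $\Omega(1)$ |
| random | uniformly dense | any | greedy | $\Omega(1)$ |
| random | loopless | any | Section 6 | $\Omega(1/\log\log m)$ |

**Table 1** The last five rows are proved here and hold for every $p$. They compare the expected value of the solution with the expected optimum. Weights are fixed before the labelling is drawn.

*Randomly Labelled Matroids.* An adversary chooses $p$ loopless matroids with $m$ positions each, and weights for $m$ elements. In each matroid, the elements are then assigned to the positions by an independent, uniformly random bijection. The algorithm sees only the resulting instance.

Partition matroids give matchings in random $p$-partite hypergraphs with arbitrary prescribed degrees. Matroids whose only circuit is a parallel pair give stable sets in a random graph with $p$ independently drawn edges. Graphic, linear and non-representable matroids can be mixed freely.

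*Unweighted Results.* Our main result, Theorem 2, gives an absolute constant ratio for all loopless matroids and all $p$. The preprocessing discards some elements and replaces each matroid by a direct sum of minors. For a suitable parameter value, *every* maximal solution of the reduced instance is then likely to be good, so it does not matter which one a heuristic finds. Theorem 1 bounds the maximal solutions of the unprocessed instance.

The proof compares two counts. If a large solution is not extremely unlikely, a first moment bound limits how restrictive the matroids can be. We show that a small set then blocks few elements, with an exponential moment bound strong enough to cover all small sets at once. The obstacle is formed by flats of low rank that contain many elements. The preprocessing rations their use.

*Weighted Results.* The reduced instances remain good after any sufficiently small solution has been fixed. This allows us to combine solutions of different weight levels in Theorem 3.

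Our constants are large and have not been optimized, so the bounds improve on the worst case only for large $p$.

*Related Work.* Every maximal common independent set is a $\frac1p$-approximation for unit weights, and greedy achieves this ratio with weights; see Jenkyns [6] and Korte and Hausmann [9]. Local search achieves about $2/p$, as shown by Lee, Sviridenko and Vondrák [10] for unit weights and by Singer and Thiery [12] in general. Hajiaghayi and Mittal [4] achieve $(4-o(1))/p$. They also prove that the constant 4 is optimal, even for unit weights, unless NP $\subseteq$ BPP.

The closest precedent for our statements concerns dense random graphs. There, greedy and indeed all maximal stable sets have at least about half the optimal size [3, 1]. Karp [8] asked whether an efficient algorithm can beat one half. Our model extends the random assignment model for a single matroid, in which Soto [13] solved the secretary problem. The idea of using the principal partition comes from his work. The induction in Proposition 4 is patterned on Talagrand's method for product spaces [14], and Section 6 uses the shifting technique [5].

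## 2 Preliminaries

For a matroid with rank function $r$ and closure $\operatorname{cl}$, write $r(X\mid Y):=r(X\cup Y)-r(Y)$ and $\operatorname{null}(X):=|X|-r(X)$. For a function $y$ on the ground set, $y(X):=\sum_{x\in X}y(x)$.

**Definition 1** *Let $E$ and $V$ be sets of size $m\ge3$, and let $N_1,\dots,N_p$ be loopless matroids on $V$. Let $\pi_1,\dots,\pi_p:E\to V$ be independent, uniformly random bijections. A set $X\subseteq E$ is* common independent *if $\pi_i(X)$ is independent in $N_i$ for all $i$.*

We call the members of $E$ *elements* and those of $V$ *positions*. Algorithms have rank oracles for the $p$ matroids induced on $E$. For $U\subseteq E$, let $\nu(U)$ and $\mu(U)$ be the largest and the smallest size of a maximal common independent subset of $U$.

Both heuristics store a set $X\subseteq E$ as a bitstring. The (1+1) EA flips every bit independently with probability $1/m$. RLS flips one random bit or two random bits, each with probability $1/2$. The offspring is accepted unless it has smaller fitness
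$$f(X):=|X|-(m+1)\sum_i\operatorname{null}_i(X).$$
Up to the penalty coefficient, this is the fitness function of [11]. The next observation follows their analysis and holds for any $p$ matroids on $E$.

**Proposition 1** *From any starting point, RLS and the (1+1) EA reach a common independent set of size at least $\mu(E)$ within an expected number of $O(m(m+\log p))$ generations.*

*Proof* The total nullity $D\le pm$ never increases. In matroid $i$, at least $\operatorname{null}_i(X)$ single deletions lower the nullity, and no deletion raises it. Each 1-bit flip has probability at least $1/(3m)$. Hence the expectation of $D$ shrinks by a factor $1-1/(3m)$ per generation, and $D=0$ is reached in expected time $O(m\log(pm))$. From then on $|X|$ never decreases. While $|X|<\mu(E)$, some 1-bit flip increases it. □

We use two known results: the principal partition, and the negative association of random permutations.

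**Proposition 2** (see [2, 13]) *A loopless matroid has a unique ordered partition into nonempty sets $P_1,P_2,\dots$, with numbers $0<\rho_1<\rho_2<\dots\le1$, such that*
$$r(X\mid P_1\cup\dots\cup P_{c-1})\ge\rho_c|X|\quad\text{for all }X\subseteq P_c,$$
*with equality for $X=P_c$. It can be computed in polynomial time.*

**Proposition 3** ([7]) *Let $\pi_i:E'\to V_i$ be independent, uniformly random bijections, and let $\xi_i:V_i\to[0,1]$. Put $\xi(e):=(\xi_i(\pi_i(e)))_{i}$. If the nonnegative functions $\chi_e$, $e\in E'$, are all non-decreasing or all non-increasing, then*
$$\mathbb E\prod_e\chi_e(\xi(e))\le\prod_e\mathbb E\,\chi_e(\xi(e)).$$

## 3 Random Subsets of a Matroid

This section shows that if large random sets have a fair chance of being independent, then small random sets span little. Let $B$ be a set of size $b$, and let $\mathbb E_s$ denote the average over its subsets of size $s$.

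**Proposition 4** *Let $s_1,\dots,s_q,K$ be nonnegative integers with $2\sum_is_i\le K\le b$. Let $h,h_1,\dots,h_q:2^B\to(0,\infty)$ satisfy the following conditions.*

*(i) $h_i(S)\le h_i(S\cup\{x\})\le2h_i(S)$ for all $i,S,x$.*

*(ii) $\prod_ih_i(S_i)\le h(T)$ whenever $|T|=K$ and $S_1,\dots,S_q$ are disjoint subsets of $T$ with $|S_i|=s_i$.*

*Then $\mathbb E_K[1/h]\cdot\prod_i\mathbb E_{s_i}[h_i]\le1$.*

*Proof* We use induction on $b$. The claim is immediate if all $s_i$ are zero. Otherwise absorb the factors with $s_i=0$ into $h$, so that $1\le s_i\le b-1$ for all $i$.

For $x\in B$, let $u_i$ and $v_i$ be the averages of $h_i$ over the $s_i$-sets that avoid and contain $x$, respectively. Condition (i) gives $v_i\le2u_i$. The mean of $v_1$ over all $x$ is $\mathbb E_{s_1}[h_1]$, so we can fix $x$ with $v_1\ge u_1$. Then $z:=\max_iv_i/u_i$ lies in $[1,2]$. Let $j$ attain the maximum, and put $u:=\prod_iu_i$.

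Apply the induction hypothesis on $B\setminus\{x\}$. If $K<b$, it shows that the average of $1/h$ over the $K$-sets avoiding $x$ is at most $1/u$. Apply it also to $h(\cdot\cup\{x\})$ and $h_j(\cdot\cup\{x\})$, with $K$ and $s_j$ lowered by one and the other $h_i$ unchanged. This shows that the average over the $K$-sets containing $x$ is at most $1/(zu)$. Therefore
$$\mathbb E_K[1/h]\le\frac1u\Big(1-\frac Kb\cdot\frac{z-1}{z}\Big)\le\frac1u\exp\Big(-\frac{K(z-1)}{2b}\Big).$$
On the other hand, $\mathbb E_{s_i}[h_i]=u_i+\frac{s_i}b(v_i-u_i)\le u_i\exp(s_i(z-1)/b)$. Multiplying these bounds proves the claim. □

Now consider a matroid on $B$ with rank function $\bar r$, closure $\overline{\operatorname{cl}}$ and nullity $\overline{\operatorname{null}}$. Let $k\ge1$ be an integer with $4k\le b$. Let $0<\lambda\le k/b$ satisfy $\lambda|X|\le\bar r(X)$ for all $X\subseteq B$. Define
$$J(S):=\max_{X\subseteq B}\big(|X\cap S|+\lambda|X\setminus S|-\bar r(X)\big).$$
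Then $J(\emptyset)=0$ and $0\le J(S\cup\{x\})-J(S)\le1$. The choice $X=\overline{\operatorname{cl}}(S)$ gives
$$J(S)\ge\overline{\operatorname{null}}(S)+\lambda\,|\overline{\operatorname{cl}}(S)\setminus S|.\tag{1}$$

**Proposition 5** *For $0\le s\le k/200$,*
$$\mathbb E_s[2^J]\le\big(\mathbb E_{4k}[2^{-\overline{\operatorname{null}}}]\big)^{-5s/(2k)}.$$

*Proof* The expression maximized in $J(S)$ equals $(1-\lambda)|X\cap S|+\lambda|X|-\bar r(X)$. Let $S,S'$ be disjoint sets with maximizers $X,X'$. Submodularity and $\lambda|X\cap X'|\le\bar r(X\cap X')$ give
$$\lambda|X|-\bar r(X)+\lambda|X'|-\bar r(X')\le\lambda|X\cup X'|-\bar r(X\cup X').$$
Also $|X\cap S|+|X'\cap S'|\le|(X\cup X')\cap(S\cup S')|$. Hence $J(S)+J(S')\le J(S\cup S')$.

Assume $s\ge1$ and put $q:=\lfloor k/(2s)\rfloor\ge2k/(5s)$. It suffices to prove
$$\big(\mathbb E_s[2^J]\big)^q\le\frac1{\mathbb E_k[2^{-J}]}\le\mathbb E_k[2^J]\le\mathbb E_{2k}[2^{\overline{\operatorname{null}}}]\le\frac1{\mathbb E_{4k}[2^{-\overline{\operatorname{null}}}]}.$$
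The first inequality is Proposition 4 with all functions equal to $2^J$. The last is Proposition 4 with $h=h_1=2^{\overline{\operatorname{null}}}$. The second is Jensen's inequality.

For the third, let $S$ be a $k$-set with maximizer $X$. Obtain $T$ by adding $k$ random members of $B\setminus S$. Each is added with probability $k/(b-k)\ge\lambda$. Since $\overline{\operatorname{null}}(T)\ge|T\cap X|-\bar r(X)$, the expected nullity of $T$ is at least $J(S)$. Apply Jensen's inequality and average over $S$. □

## 4 Reduced Instances

We first define the preprocessing. Three propositions then prepare the main estimate, Proposition 9.

Call an integer $k\ge1$ *admissible* if every $N_i$ has rank at least $14k$. Fix such a $k$. The following notation refers to a single matroid $N=N_i$, and we add the index $i$ where needed.

Let $\rho(x):=\rho_c$ for $x\in P_c$, so that $\rho(V)=r(V)$. Choose $\lambda>0$ such that $y(x):=\min\{\lambda,\rho(x)\}$ satisfies $y(V)=k$. Put
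$$\omega(x):=y(x)/\lambda,\qquad\ell(x):=-\ln\omega(x),\qquad F:=\{x:\rho(x)<\lambda\},\qquad B:=V\setminus F,\qquad b:=|B|.$$
Thus $F=P_1\cup\dots\cup P_d$ for some $d\ge0$. The *layers* of $N$ are $Q_c:=P_c$ for $c\le d$ and $Q_{d+1}:=B$. Write $Q_{<c}$ for the union of the layers before $Q_c$. The *price* $\ell$ is constant on each layer, decreases from layer to layer, and vanishes on $B$. Proposition 2 and submodularity give
$$y(X)\le r(X\mid Q_{<c})\quad\text{for }X\subseteq Q_c,\tag{2}$$
with equality for $X=Q_c$ and $c\le d$. In particular $r(F)=y(F)\le k$, $\lambda\le k/b$, and $b\ge r(B)\ge13k$.

The function
$$G(D):=\sum_i\sum_{x\in V}y_i(x)\min\{\ell_i(x),D\}$$
is continuous and bounded. Let $\Delta$ be the largest $D\ge0$ with $G(D)\ge9kD$. Then $G(\Delta)=9k\Delta$, and $\Delta$ does not depend on the labelling. For $e\in E$ put
$$L(e):=\sum_i\ell_i(\pi_i(e)),\qquad\hat L(e):=\sum_i\min\{\ell_i(\pi_i(e)),\Delta\}.$$

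**Definition 2** *Discard every element with $\hat L(e)>17\Delta$. Keep every other element with probability $\min\{1,\exp(\Delta-L(e))\}$, using independent coins. For a common independent set $A$, a set $Z\subseteq E\setminus A$ of kept elements is* $(k,A)$-feasible *if*
$$r_i\big(\pi_i(Z)\cap Q_c\ \big|\ \pi_i(A)\cup Q_{<c}\big)=|\pi_i(Z)\cap Q_c|$$
*for every $i$ and every layer $Q_c$ of $N_i$.*

By submodularity, $A\cup Z$ is then common independent. The $(k,A)$-feasible sets form the intersection of $p$ matroids on $E$. Each is a direct sum of minors, with the discarded elements and those of $A$ as loops. We call this the *reduced instance*.

The construction is invariant under relabelling, so it can be carried out with the rank oracles. All $\lambda_i$ are rational. Solving $G(\Delta)=9k\Delta$ shows that $\exp(\Delta)$ is a root, of order at most $9k$, of a rational number of polynomial length. Hence the tests and coin tosses can be done exactly in expected time polynomial in $m$ and $p$.

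For the analysis, put
$$\alpha:=\frac{\omega(V)}m=\frac k{\lambda m},\qquad\beta:=\frac{r(F)}k,\qquad\delta:=\frac1b-\frac1m.$$
Then $\omega(F)=\beta\alpha m$ and $b=(1-\beta)\alpha m$. Let $\exp(-\varphi)$ be the probability that a random $4k$-subset of $B$ is independent in $N$. By (2), Section 3 applies to the contraction $N/F$, and $\bar r$, $\overline{\operatorname{cl}}$, $\overline{\operatorname{null}}$ and $J$ now refer to this matroid. Define
$$\psi:=r(F)+k^2\delta+\varphi,\qquad\sigma(S):=|S\cap F|+J(S\cap B)+|S|k\delta.$$
Informally, $\psi$ measures how restrictive $N$ is, and $\sigma(S)$ measures how much $S$ blocks. Write $\omega^S:=\prod_{x\in S}\omega(x)$.

**Proposition 6** *(i) For a uniformly random $5k$-subset $S$ of $V$,*
$$\mathbb E\big[\omega^S\,\mathbf 1(S\text{ is independent})\big]\le\alpha^{5k}\exp(-\psi).$$
*(ii) For a uniformly random pair of disjoint sets $S,T\subseteq V$ of sizes $j$ and $a$, where $s:=j+a\le k/200$,*
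$$\mathbb E\big[\omega^S\,2^{\sigma(S\cup T)}\big]\le\alpha^j\exp\big(3a|F|/m+5s\psi/k\big).$$

*Proof* In both cases we draw a tuple of at most $m/2$ distinct positions, and we sum over the choice of which entries lie in $B$. A given set of $v$ entries lies in $B$ with probability
$$\prod_{c=0}^{v-1}\frac{b-c}{m-c}\le\Big(\frac bm\Big)^v\exp\Big(-\binom v2\delta\Big),$$
and then forms a uniform $v$-subset of $B$. Reveal the other entries afterwards, one at a time. Each takes any given position with conditional probability at most $2/m$.

(i) An independent set has $u\le r(F)$ entries in $F$. Hence $v\ge4k$ and $\binom v2\ge k^2$, and the entries in $B$ are independent with probability at most $\exp(-\varphi)$. The expectation is therefore at most
$$\alpha^{5k}\exp(-k^2\delta-\varphi)\sum_{u\le r(F)}\binom{5k}u(2\beta)^u(1-\beta)^{5k-u}.$$
Since $(2\beta)^u\le4^{r(F)}(\beta/2)^u$, the sum is at most $4^{r(F)}(1-\beta/2)^{5k}\le\exp(-r(F))$.

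(ii) An entry of $S$ contributes a factor of at most $(1-\beta)\alpha$ if it lies in $B$, and at most $4\beta\alpha$ if it lies in $F$. For an entry of $T$ the factors are $b/m$ and $4|F|/m$. As $J$ is monotone, the expectation is at most
$$\alpha^j\,(1+3|F|/m)^a\cdot(1+3\beta)^j\,2^{sk\delta}\,\mathbb E_s[2^J].$$
A subset of $B$ that is independent in $N$ has nullity at most $r(F)$ in $N/F$. Thus $\mathbb E_{4k}[2^{-\overline{\operatorname{null}}}]\ge2^{-r(F)}\exp(-\varphi)$. By Proposition 5, the product of the last three factors has logarithm at most
$$\frac sk\Big(3r(F)+k^2\delta+\frac52\big(r(F)\ln2+\varphi\big)\Big)\le\frac{5s\psi}k.\qquad\square$$

The choice of $\Delta$ ensures that a solution contains few expensive elements.

**Proposition 7** *A common independent set $O$ has at most $9k$ elements with $L(e)>\Delta$.*

*Proof* For $z\ge0$, the set $\{\ell_i>z\}$ is a union of initial layers inside $F_i$, so its rank is $y_i(\{\ell_i>z\})$. It contains at most this many positions of $\pi_i(O)$. Let $D>\Delta$. Integrating over $0\le z\le D$ and summing over $i$ gives
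$$\sum_{e\in O}\sum_i\min\{\ell_i(\pi_i(e)),D\}\le G(D)<9kD.$$
Each element with $L(e)\ge D$ contributes at least $D$ to the left side. Let $D$ decrease to $\Delta$. □

Fix a set $U\subseteq E$, independently of the labelling, with $n:=|U|\ge14k$. Put
$$\Gamma:=n\exp(\Delta)\prod_i\alpha_i,\qquad\Psi:=\sum_i\psi_i,\qquad\sigma(X):=\sum_i\sigma_i(\pi_i(X))\quad\text{for }X\subseteq E.$$
We next show that a fixed small set which blocks little can very likely be extended.

**Proposition 8** *Fix disjoint sets $A\subseteq E$ and $Z\subseteq U$ with $|A|\le k/1000$ and $|Z|\le k/250$. Condition on the positions of $A\cup Z$ and on the coins of $Z$. Suppose that $A$ is common independent, $Z$ is $(k,A)$-feasible, and $\sigma(A)\le k/2$. Then $Z$ is a maximal $(k,A)$-feasible subset of $U$ with probability at most*
$$\exp\Big(-\frac\Gamma4\exp\big(-2\sigma(A\cup Z)/k\big)\Big).$$

*Proof* Let $S:=A\cup Z$ and $s:=|S|\le k/200$. We first bound the blocked positions in one matroid, identifying the elements of $S$ with their positions. Put
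$$Z_c:=Z\cap Q_c,\qquad W_c:=Q_c\cap\operatorname{cl}(A\cup Q_{<c}\cup Z_c),\qquad W:=\bigcup_cW_c\supseteq S.$$
For $c\le d$ let $\eta_c:=r(A\mid Q_{<c})-r(A\mid Q_{<c+1})\ge0$. We have
$$r(W_c\mid Q_{<c})+r(A\mid Q_{<c+1})\le r(W_c\cup A\mid Q_{<c})\le|Z_c|+r(A\mid Q_{<c}).$$
With (2) this gives
$$y(W_c)\le|Z_c|+\eta_c,\qquad\sum_{c\le d}\eta_c=r(A)-r(A\mid F)=|A\cap F|+\overline{\operatorname{null}}(A\cap B).\tag{3}$$
In particular $y(W\cap F)\le|S\cap F|+\overline{\operatorname{null}}(S\cap B)$.

Moreover $W\cap B=\overline{\operatorname{cl}}(S\cap B)$. By (2) we have $y(W\cap B)\le\bar r(S\cap B)$, and by (1) we have $y(W\cap B)\le\lambda s+J(S\cap B)-\overline{\operatorname{null}}(S\cap B)$. Let $W^i$ be the set $W$ of matroid $i$. Using $\lambda\le k/m+k\delta$, we obtain
$$y_i(W^i)\le s,\qquad y_i(W^i)\le\sigma_i(\pi_i(S))+sk/m.\tag{4}$$
By (1), the sum in (3) is at most $\sigma_i(\pi_i(A))$. Prices are constant on layers and vanish on $B$, so (3) also yields
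$$\sum_i\sum_{x\in W^i}y_i(x)\min\{\ell_i(x),\Delta\}\le\sum_{e\in Z}\hat L(e)+\Delta\sigma(A)\le17\Delta|Z|+\frac{k\Delta}2\le k\Delta.\tag{5}$$

Call $e\in U\setminus S$ *good* if it is kept and $\pi_i(e)\notin W^i$ for all $i$. A good element can be added to $Z$. Let $\xi_i$ be $\omega_i(\pi_i(e))$ if $\pi_i(e)\notin W^i$, and zero otherwise. Given its positions, $e$ is good with probability
$$\chi(\xi):=\min\Big\{1,\exp(\Delta)\prod_i\xi_i\Big\}\cdot\mathbf 1\Big(\sum_i\min\{-\ln\xi_i,\Delta\}\le17\Delta\Big).$$
This function is non-decreasing in every $\xi_i$.

The positions of $e$ are independent and uniform on the sets $V\setminus\pi_i(S)$. The function $\ln(1-z)$ has slope at least $-2$ on $[0,\frac12]$, so (4) gives
$$\mathbb E\,\xi_i=\alpha_i\,\frac{1-y_i(W^i)/k}{1-s/m}\ge\alpha_i\exp\big(-2\sigma_i(\pi_i(S))/k\big).$$
Draw independent positions $x_i\in V\setminus W^i$ with probabilities proportional to $y_i$, and let $Y:=\sum_i\min\{\ell_i(x_i),\Delta\}$. Since $\hat L(e)\ge\Delta$ implies $L(e)\ge\Delta$, a change of measure gives
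$$\mathbb E\,\chi(\xi)\ge\exp(\Delta)\prod_i\mathbb E\,\xi_i\cdot\Pr(\Delta\le Y\le17\Delta).$$

We have $k-s\le y_i(V\setminus W^i)\le k$. Together with $G(\Delta)=9k\Delta$ and (5), this shows $8\Delta\le\mathbb EY\le10\Delta$. The summands of $Y$ lie in $[0,\Delta]$, so its variance is at most $10\Delta^2$. By Chebyshev's inequality, the last probability is at least $1-10/49>1/2$. For $\Delta=0$ it equals one.

Thus each of the at least $n/2$ elements of $U\setminus S$ is good with probability at least $\frac\Gamma{2n}\exp(-2\sigma(S)/k)$. Proposition 3, applied to $1-\chi$, bounds the probability that none is good as claimed. □

For any $U\subseteq E$, let $\mathcal B(U,k)$ be the event that both of the following hold:

- $\nu(U)\ge14k$;
- for some common independent set $A\subseteq E$ with $|A|\le k/(2000\ln m)$, some maximal $(k,A)$-feasible subset of $U$ has at most $k/250$ elements.

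The event is empty if $k$ is not admissible or $|U|<14k$.

**Proposition 9** *For every fixed $U\subseteq E$ and every integer $k\ge1$, we have $\Pr(\mathcal B(U,k))\le3\exp(-k/50)$.*

*Proof* We may assume that $k$ is admissible and $n\ge14k$. Put $t:=2+\ln(\Gamma/(5k))$.

If $\nu(U)\ge14k$, Proposition 7 yields a common independent $5k$-set $O\subseteq U$ with $\prod_{e\in O}\exp(\Delta-L(e))\ge1$. Markov's inequality, Proposition 6(i) and the independence of the $\pi_i$ give
$$\Pr(\nu(U)\ge14k)\le\binom n{5k}\Big(\frac\Gamma n\Big)^{5k}\exp(-\Psi)\le\exp\big(5k(t-1)-\Psi\big).$$
This proves the claim if $\Psi\ge5kt$. From now on assume $\Psi<5kt$. In particular $t>0$.

We need two deterministic estimates. Let $\Lambda:=-\sum_i\ln\alpha_i$. Jensen's inequality for the distribution $y_i/k$ gives $\sum_xy_i(x)\ell_i(x)/k\le\ln(\lambda_im/k)=-\ln\alpha_i$. Hence $9\Delta\le\Lambda$, and $\ln(n/\Gamma)=\Lambda-\Delta\ge8\Lambda/9\ge0$. As $m\ge14$,
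$$t\le t+\ln(n/\Gamma)=2+\ln(n/(5k))\le1.2\ln m.$$
Furthermore $|F_i|/m=1-(1-\beta_i)\alpha_i\le\beta_i-\ln\alpha_i$, so
$$\sum_i|F_i|/m\le\Psi/k+\Lambda\le5t+\tfrac98\ln(n/\Gamma)\le6\ln m.$$

Put $a_0:=k/(2000\ln m)$. Fix disjoint sets $A\subseteq E$ and $Z\subseteq U$ of sizes $a\le a_0$ and $j\le k/250$. Given the labelling, all of $Z$ is kept with probability at most $\kappa(Z):=\prod_{e\in Z}\exp(\Delta-L(e))$. Propositions 3 and 6(ii), respectively, give
$$\mathbb E\,\kappa(Z)\le\Big(\frac\Gamma n\Big)^j,\qquad\mathbb E\big[\kappa(Z)2^{\sigma(A\cup Z)}\big]\le\Big(\frac\Gamma n\Big)^jm^{18a}\exp\big(25(j+a)t\big).\tag{6}$$

There are at most $m^{2a_0}$ choices of $A$. By (6) with $Z=\emptyset$, the probability that one of them has $\sigma(A)>k/2$ is at most
$$m^{50a_0}2^{-k/2}\le\exp(-k/50).\tag{7}$$

Now consider the event that the fixed pair $(A,Z)$ satisfies the hypotheses of Proposition 8 and that $Z$ is maximal. Its probability is at most
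$$\mathbb E\Big[\kappa(Z)\exp\Big(-\frac\Gamma4\exp\big(-2\sigma(A\cup Z)/k\big)\Big)\Big].$$
Put $\tau:=t+2>2$, so that $\Gamma=5k\exp(\tau-4)$. Where $\sigma(A\cup Z)\le k\tau/4$, we use
$$\frac\Gamma4\exp(-\tau/2)=\frac{5k}4\exp(\tau/2-4)\ge\frac58\exp(-3)\,k\tau\ge0.03\,k\tau.$$
Elsewhere we bound the outer exponential by $1\le2^{\sigma(A\cup Z)-k\tau/4}$. Since $25(j+a)t\le k\tau/8$ and $\frac14\ln2-\frac18>0.03$, the bounds (6) show that the probability is at most
$$2\,(\Gamma/n)^j\,m^{18a_0}\exp(-0.03\,k\tau).$$

It remains to sum over all pairs. With $z:=k/250\le\Gamma$,
$$\sum_{j\le z}\binom nj\Big(\frac\Gamma n\Big)^j\le\Big(\frac\Gamma z\Big)^z\exp(z)=\exp\big(z(\tau-3+\ln1250)\big)\le\exp(0.015\,k\tau).$$
Also $m^{20a_0}=\exp(0.01k)\le\exp(0.005\,k\tau)$. The total is at most $2\exp(-0.01\,k\tau)\le2\exp(-k/50)$. Adding (7) proves the claim. □

## 5 Unweighted Matroid Intersection

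We first convert Proposition 9 into a bound on expectations. Throughout, $U\subseteq E$ is a fixed nonempty set.

**Proposition 10** *Let $\gamma\ge1$. Let $X$ be a positive integer random variable with $X>k/250$ for every integer $1\le k\le\nu(U)/(14\gamma)$ for which $\mathcal B(U,k)$ does not occur. Then $\mathbb EX\ge\mathbb E\nu(U)/(8000\gamma)$. Moreover, for all $x>0$,*
$$\Pr\big(\nu(U)\ge x\text{ and }X<\nu(U)/(3500\gamma)\big)=O\big(\exp(-x/(700\gamma))\big).$$

*Proof* Let $k:=\lfloor\nu(U)/(14\gamma)\rfloor$, so that $\nu(U)<14\gamma(k+1)$. If $k<250$ or $\mathcal B(U,k)$ does not occur, then $250X\ge k+1$, and hence $\nu(U)\le3500\gamma X$. Summing the bound of Proposition 9 over $k\ge\lfloor x/(14\gamma)\rfloor$ gives the second claim. It also follows that
$$\mathbb E\nu(U)\le3500\gamma\,\mathbb EX+42\gamma\sum_{k\ge250}(k+1)\exp(-k/50)\le3500\gamma\,\mathbb EX+4500\gamma.$$
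Since $X\ge1$, the first claim follows. □

Call a loopless matroid *$\gamma$-balanced* if $|X|/r(X)\le\gamma m/r(V)$ for all nonempty $X\subseteq V$. The uniformly dense matroids are the 1-balanced ones. They include all loopless matroids with a transitive automorphism group, such as the graphic matroids of complete graphs.

**Theorem 1** *Let any number $p$ of loopless matroids be randomly labelled.*

*(i) With probability $1-O(m^{-40})$, we have $\mu(U)\ge\nu(U)/(30000\ln m)$.*

*(ii) If all matroids are $\gamma$-balanced, then $\mathbb E\mu(U)\ge\mathbb E\nu(U)/(8000\gamma)$.*

*For $U=E$, RLS and the (1+1) EA reach these ratios within an expected number of $O(m(m+\log p))$ generations.*

*Proof* (i) By Proposition 9, with probability $1-O(m^{-40})$ no event $\mathcal B(U,k)$ with $k\ge2000\ln m$ occurs. Assume this, and let $k:=\lfloor\nu(U)/14\rfloor$. If $k<2000\ln m$, then $\mu(U)\ge1$ suffices. Otherwise let $A$ be a maximal common independent subset of $U$. Then $\emptyset$ is a maximal $(k,A)$-feasible subset of $U$. Since $\mathcal B(U,k)$ does not occur, $|A|>k/(2000\ln m)$. Finally, $\nu(U)\le15k$.

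(ii) If $k\le\nu(U)/(14\gamma)$, then $k/m\le r(V)/(\gamma m)\le\rho_1$ in every matroid. So $\lambda=k/m$, $F=\emptyset$, all prices vanish, and $\Delta=0$. Every element is kept, and the $(k,\emptyset)$-feasible sets are exactly the common independent sets. Hence Proposition 10 applies to $X=\mu(U)$.

The running time follows from Proposition 1. □

The logarithm in part (i) cannot be removed.

**Proposition 11** *For every $p$ and $m=2^{p+3}$, there are $p$ loopless matroids for which, with probability at least $0.8$, both $\nu(E)\ge p/2$ and $\mu(E)\le81$.*

*Proof* Let every $N_i$ consist of a parallel class of size $m/2$ and $m/2$ coloops. The *pattern* of $e$ is the set of indices $i$ for which $\pi_i(e)$ lies in the parallel class. A set is common independent if and only if its patterns are pairwise disjoint.

Each pattern occurs 8 times in expectation. By Proposition 3, it is absent with probability at most $\exp(-8)$. By Markov's inequality, the following hold together with probability at least $0.9-3\exp(-8)$: at least $p/2$ singleton patterns occur, the full pattern occurs, and at most 80 elements have the empty pattern. The singleton patterns give $\nu(E)\ge p/2$. One element with the full pattern and all elements with the empty pattern form a maximal set. □

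The preprocessing removes such poor local optima, which gives our main result. Consider the following algorithm on $U$. For every admissible $k$, compute an arbitrary maximal $(k,\emptyset)$-feasible subset of $U$. Return the largest of these sets, or a single element of $U$ if there is no nonempty one.

**Theorem 2** *Let any number $p$ of loopless matroids be randomly labelled. The algorithm runs in expected time polynomial in $m$ and $p$. However the maximal sets are chosen, it returns a common independent set $Z\subseteq U$ with*
$$\mathbb E|Z|\ge\frac{\mathbb E\nu(U)}{8000}\qquad\text{and}\qquad\Pr\Big(\nu(U)\ge x\text{ and }|Z|<\frac{\nu(U)}{3500}\Big)=O\big(\exp(-x/700)\big)$$
*for all $x>0$. For $U=E$, the same guarantees are reached by running RLS or the (1+1) EA on each reduced instance, within an expected number of $O(m(m+\log p))$ generations per instance.*

*Proof* There are at most $m/14$ admissible values of $k$. For each, the reduced instance and a greedy maximal solution are computed in expected polynomial time. Let $\mu_k$ be the smallest size of a maximal $(k,\emptyset)$-feasible subset of $U$, and let $X:=\max\{1,\max_k\mu_k\}$. Then $|Z|\ge X$, and $X$ satisfies the hypothesis of Proposition 10 with $\gamma=1$. By Proposition 1, both heuristics reach size $\mu_k$ on the reduced instance within the stated time. □

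## 6 Weighted Matroid Intersection

Let nonnegative weights $w_1\ge\dots\ge w_m$ be assigned to the elements $e_1,\dots,e_m$, independently of the labelling. Put $U_n:=\{e_1,\dots,e_n\}$ and $d_n:=w_n-w_{n+1}$, where $w_{m+1}:=0$. Then
$$w(X)=\sum_nd_n|X\cap U_n|,\qquad w_{OPT}\le\sum_nd_n\,\nu(U_n).\tag{8}$$
The greedy solution meets each $U_n$ in a maximal common independent subset of $U_n$. Applying Theorem 1 to these $m$ sets gives the following.

**Corollary 1** *For any number of randomly labelled loopless matroids, greedy is an $\Omega(1/\log m)$-approximation with probability $1-O(m^{-39})$. If all matroids are $\gamma$-balanced, its expected weight is at least $\mathbb Ew_{OPT}/(8000\gamma)$.*

For general matroids we can do better, because Proposition 9 holds for all small sets $A$ simultaneously. Toss the coins of Definition 2 once for each admissible $k$. Put $g:=\lceil\log_2(64000\ln m)\rceil$, and proceed as follows.

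1. For each $n$, compute a set $X_n\subseteq U_n$ by the algorithm of Theorem 2. Let $H:=\lfloor\log_2\max_n|X_n|\rfloor$. For $0\le h\le H$, let $n_h$ be the smallest $n$ with $|X_n|\ge2^h$.
2. For each $0\le c\le\min\{g-1,H\}$, build a candidate $A$. Start with $2^c$ elements of $X_{n_c}$. Then, for $h=c+g,c+2g,\dots$ up to $H$, compute a maximal $(2^{h-4},A)$-feasible subset $Z$ of $U_{n_h}$, and add $\min\{|Z|,2^h\}$ of its elements to $A$.
3. Return the heaviest candidate $A^*$.

The parameter $2^{h-4}$ is admissible because $\nu(U_{n_h})\ge2^h$. All candidates are common independent.

**Theorem 3** *Let any number $p$ of loopless matroids be randomly labelled, and let the nonnegative weights be fixed independently of the labelling. The algorithm runs in expected polynomial time, and*
$$\mathbb E\,w(A^*)=\Omega\Big(\frac{\mathbb E\,w_{OPT}}{\log\log m}\Big).$$

*Proof* The running time is clear from Section 4. By Proposition 9, with probability $1-O(m^{-79})$ no event $\mathcal B(U_n,k)$ with $k\ge4000\ln m$ occurs. Assume this for the moment.

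Consider an extension in Step 2, and let $k:=2^{h-4}\ge2^{g-4}\ge4000\ln m$. At that time $\nu(U_{n_h})\ge16k$ and
$$|A|\le2^{h-g+1}\le\frac k{2000\ln m}.$$
Hence $|Z|>k/250=2^h/4000$. Every level $0\le h\le H$ therefore contributes weight at least $2^hw_{n_h}/4000$ to one of at most $g$ candidates. Every positive integer is at most the sum of the powers of two not exceeding it. It follows that
$$\sum_nd_n|X_n|\le\sum_{h=0}^H2^h\sum_{n\ge n_h}d_n=\sum_{h=0}^H2^hw_{n_h}\le4000\,g\,w(A^*).$$

In the exceptional case, the left side is at most $mw_1$. Moreover $w(A^*)\ge w_1$ always holds, since the candidate with $c=0$ contains $e_1$. Theorem 2 and (8) now give
$$\mathbb E\,w_{OPT}\le8000\;\mathbb E\sum_nd_n|X_n|\le8000\,\big(4000g+O(m^{-78})\big)\,\mathbb E\,w(A^*).$$
As $g=O(\log\log m)$, the theorem follows. □

## 7 Conclusion

For independently labelled matroids, the number of constraints no longer limits the approximation ratio. With unit weights, RLS and the (1+1) EA lose at most a logarithmic factor. In expectation they lose only a constant factor on uniformly dense matroids, and on all loopless matroids after preprocessing. The reason lies in the local optima themselves, so these conclusions extend to any heuristic that reaches a maximal solution.

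Three questions remain. We have not obtained a constant ratio for general matroids with general weights. Proposition 11 concerns the worst maximal set, and it leaves open whether the unmodified heuristics really lose a logarithmic factor. Finally, our constant is far from the value $1/2$ known for dense random graphs, and we do not know whether that value can be reached for all matroids.
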